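\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\allowdisplaybreaks

\title{\LARGE \bf Distributed Trust-Region Methods with Near-Optimal Iteration Complexity for Stochastic MPECs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic mathematical programs with equilibrium constraints (MPECs) whose objective is distributed over a network of diameter $D$. The task is to find $x\in\R^n$ with $\E\|\nabla f^\eta(x)\|^2\le\epsilon$, where $f^\eta$ is the implicit objective averaged over a ball of radius $\eta$. Gradient tracking is known to do this in $\mathcal O(\epsilon^{-2})$ iterations, and variance reduction in $\mathcal O(\sqrt n\,\eta^{-1}\epsilon^{-1})$ iterations when exact equilibria are available. We give a polynomial-time zeroth-order trust-region method that uses inexact equilibria and needs $\mathcal O(D\sqrt n\,\eta^{-1}\epsilon^{-1/2})$ iterations. It sends longer messages, but keeps the best known upper-level sample complexity up to logarithms. In high dimension we prove a lower bound that matches this iteration count up to a squared logarithm on every connected network. The iteration bound remains valid when the implicit objective is only H\"older continuous. A second method, which searches its local model exhaustively, needs $\tO(\epsilon^{-3/2})$ samples at both levels for every H\"older exponent.
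\end{abstract}

\section{INTRODUCTION}
This paper concerns $m$ agents who communicate over an undirected graph in order to solve
\begin{equation}\label{eq:prob}
\begin{aligned}
\hbox{minimize}_{x\in\R^n}&\quad f(x)\triangleq\frac1m\sum_{i=1}^m\E[\tilde h_i(x,z(x),\xi_i)]\\
\hbox{subject to}&\quad z(x)\in\mbox{SOL}(\mathcal Z(x),F(x,\bullet)).
\end{aligned}
\end{equation}
The constraint says that $z(x)\in\mathcal Z(x)\subseteq\R^p$ solves a variational inequality (VI): $F(x,z(x))^T(z-z(x))\ge0$ for all $z\in\mathcal Z(x)$. The map $F(x,z)=\E[\tilde F(x,z,\zeta)]$ is accessible through samples, and only agent $i$ can sample $\xi_i$ and evaluate $\tilde h_i$. Such MPECs include Stackelberg games and bilevel programs~\cite{LPR}. Since the implicit objective $f$ is typically neither convex nor differentiable, Cui, Shanbhag, and Yousefian~\cite{CSY} work with its average $f^\eta$ over balls of radius $\eta$. The resulting goal is a random point $x$ with
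\begin{equation}\label{eq:goal}
\E\|\nabla f^\eta(x)\|^2\le\epsilon .
\end{equation}
By an \emph{iteration} we mean local oracle calls followed by one exchange of messages between neighbors.

Ebrahimi, Shanbhag, and Yousefian~\cite[Thm.~1]{ESY} show that a gradient tracking method reaches \eqref{eq:goal} in $\mathcal O(\epsilon^{-2})$ iterations when $f$ is Lipschitz. Their later paper~\cite{ESY2} sharpens the dependence on $n$. If $z(x)$ is known exactly, single-level methods apply~\cite{LZJ,CXL,LXDL}. For \eqref{eq:goal}, the best bounds we know of are $\mathcal O(\sqrt n\,\eta^{-1}\epsilon^{-1})$ iterations and $\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-3/2})$ samples, attained by DGFM$^+$~\cite{LXDL}. Other work treats Goldstein stationarity, which is implied by \eqref{eq:goal}~\cite{LZJ}. For that weaker goal, $\mathcal O(n\eta^{-1}\epsilon^{-3/2})$ samples suffice~\cite{KS}. Decentralized methods are given in~\cite{SS,CCGL,Wan}, and the last of these uses $\tO(\eta^{-1}\epsilon^{-3/2})$ iterations in any dimension. Query lower bounds appear in~\cite{XY,Kor}.

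\noindent{\bf Gap.} To our knowledge, no method has reached \eqref{eq:goal} in $o(\epsilon^{-1})$ iterations at polynomial cost, and the optimal number of iterations was unknown. In addition, the guarantees above require a Lipschitz implicit objective. This can fail even when the data of \eqref{eq:prob} are Lipschitz and the VI is strongly monotone (Remark~\ref{rem:holder}).

\noindent{\bf Contributions.} Let $D$ be the diameter of the graph and $\Delta$ the initial gap of $f^\eta$.
{\bf (i)} We reach \eqref{eq:goal}, with exact consensus and polynomial local work, in at most
\[
D\big(1+8\sqrt n\,\Delta/(\eta\sqrt\epsilon)\big)
\]
iterations (Theorem~\ref{thm:main}). H\"older continuity with any exponent suffices, and neither the exponent nor the H\"older constant enters this bound.
{\bf (ii)} With exhaustive local search and essentially the same number of iterations, both sample complexities become $\tO(\epsilon^{-3/2})$ for every exponent (Theorem~\ref{thm:value}).
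{\bf (iii)} In high dimension, on every connected graph, no randomized method with polynomially many oracle calls improves on (i) by more than a squared logarithm (Theorem~\ref{thm:lower}). In particular, unlike Goldstein stationarity, \eqref{eq:goal} cannot be reached in a dimension-free number of iterations.

Table~\ref{tab} compares the bounds. The saving in iterations is paid for with longer messages (Remark~\ref{rem:cost}), and we do not claim that the sample bounds are optimal.

\begin{table*}[t]
\centering
\caption{Complexity of \eqref{eq:goal} for Lipschitz implicit objectives and $\eta\le1$. Problem constants, network factors, and logarithms are omitted. The first row shows only the dependence on $\epsilon$.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Iterations & Upper-level samples & Lower-level samples\\
\midrule
rs-DZGT \cite{ESY} & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-3}$\\
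DiZS-GT \cite{ESY2} & $n^{3/2}\eta^{-4/3}\epsilon^{-2}$ & $n^{3/2}\eta^{-4/3}\epsilon^{-2}$ & $n^{7/2}\eta^{-10/3}\epsilon^{-4}$\\
DGFM$^+$ \cite{LXDL} & $n^{1/2}\eta^{-1}\epsilon^{-1}$ & $n^{3/2}\eta^{-1}\epsilon^{-3/2}$ & needs exact $z(x)$\\
Theorem~\ref{thm:main} (polynomial time) & $n^{1/2}\eta^{-1}\epsilon^{-1/2}$ & $n^{3/2}\eta^{-1}\epsilon^{-3/2}$ & $n^{7/2}\eta^{-3}\epsilon^{-5/2}$\\
Theorem~\ref{thm:value} (exhaustive search) & $n^{1/2}\eta^{-1}\epsilon^{-1/2}$ & $n^{3/2}\eta^{-1}\epsilon^{-3/2}$ & $n^{5/2}\eta^{-3}\epsilon^{-3/2}$\\
Theorem~\ref{thm:lower} (lower bound) & $n^{1/2}\eta^{-1}\epsilon^{-1/2}$ & & \\
\bottomrule
\end{tabular}
\end{table*}

We build on several known ideas. Reweighting one batch of samples to model a smoothed function on a whole ball comes from parallel convex optimization~\cite{BJLLS,ReSQue}, where it is used with Gaussian kernels and gradient oracles. Here the kernel is discontinuous and only inexact function values are available. Shrinking the search region while raising the acceptance threshold is in the spirit of~\cite{BM,HZ}. We also use multilevel debiasing~\cite{BG,Asi}, the concentration analysis of central differences~\cite{Shamir}, and random selection of agents~\cite{CCGL}. The lower bound follows the template of randomly rotated chains~\cite{Nem,CDHS}, whose links alternate between distant agents~\cite{AS,Scaman}. As in~\cite{Kor}, monotonicity prevents nearby gradients from canceling. Its main new ingredient is a recursive chain that has a logarithmic Lipschitz constant and keeps its slope after smoothing.

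\noindent{\bf Outline of the paper.} Section~\ref{sec:prelim} collects tools, and Section~\ref{sec:alg} states the methods and assumptions. Sections~\ref{sec:conv} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:conc} concludes.

\noindent{\bf Notation.} We take $n,m\ge2$ and write $\tilde f_i(x,\xi)\triangleq\tilde h_i(x,z(x),\xi)$. The Euclidean unit ball and sphere are $\mathbb B$ and $\mathbb S$. The vector $u$ is uniform on $\mathbb B$, and $v,v'$ are uniform on $\mathbb S$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\tO$ hides logarithms and factors that depend only on the H\"older exponent. The map $[\bullet]_\delta$ rounds each coordinate toward zero to a multiple of $\delta$, and $\mathcal L(s)\triangleq\delta\mathbb Z^n\cap s\mathbb B$. Finally,
\[
\theta\triangleq\sqrt\epsilon,\qquad r\triangleq\eta/(2\sqrt n).
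\]

\section{Preliminaries}\label{sec:prelim}
For continuous $\psi$ and $\tau>0$, let $\psi^\tau(x)\triangleq\E[\psi(x+\tau u)]$. We use the following standard facts~\cite{Ball,Mat}. If $e\in\mathbb S$, then $\E(e^Tv)^2=1/n$, $\E(e^Tv)^4\le3/n^2$, and
\begin{equation}\label{eq:cap}
\mathbb P(|e^Tv|>t)\le2\exp(-nt^2/2).
\end{equation}
If $A\subseteq\mathbb S$ has measure at least $1/2$, then $\mathbb P(\mathrm{dist}(v,A)>t)\le2\exp(-nt^2/4)$.

\begin{lemma}\label{lem:smooth}
Let $\alpha\in(0,1]$ and $0<\tau\le\eta$. Suppose $|\psi(x)-\psi(x')|\le L\|x-x'\|^\alpha$ whenever $\|x-x'\|\le2\eta$.

\noindent(i) $\psi^\tau$ is continuously differentiable, with $\nabla\psi^\tau(x)=\frac n\tau\E[\psi(x+\tau v)v]$.

\noindent(ii) For any coupling of $v$ and $v'$,
\[
\big(\E|\psi(x+\tau v)-\psi(x+\tau v')|^4\big)^{1/4}\le CL(\tau/\sqrt n)^\alpha .
\]

\noindent(iii) $\|\nabla\psi^\eta(x)\|\le C_0Lr^{\alpha-1}$ for an absolute constant $C_0\ge1$. If $\|x-x'\|\le2\eta$, then
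\[
\|\nabla\psi^\eta(x)-\nabla\psi^\eta(x')\|\le L\|x-x'\|^\alpha/r .
\]
\end{lemma}
\begin{proof}
(i) For smooth $\psi$ this is the divergence theorem. The general case follows by locally uniform approximation; see also~\cite[Lemma~1]{CSY}.

(ii) Let $\bar\psi$ be a median of $\psi(x+\tau v)$. Concentration around the sets where this function is at most and at least $\bar\psi$ gives
\[
\mathbb P\big(|\psi(x+\tau v)-\bar\psi|>L(\tau t)^\alpha\big)\le4\exp(-nt^2/4).
\]
Integrate this tail and apply the triangle inequality.

(iii) For scalar $b(v)$, Cauchy--Schwarz in each direction yields
\begin{equation}\label{eq:bessel}
\|\E[b(v)v]\|\le(\E[b(v)^2]/n)^{1/2}.
\end{equation}
Use this in (i), first with $b(v)=\psi(x+\eta v)-\bar\psi$ and then with $b(v)=\psi(x+\eta v)-\psi(x'+\eta v)$.
\end{proof}

Our samples have only two moments, so we need a robust estimator of the mean.

\begin{lemma}[Hopkins~\cite{Hop}]\label{lem:mean}
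Let $\pi\in(0,1)$ and $N\ge C\log(1/\pi)$. There is a polynomial-time estimator which, given $N$ independent copies of a random vector with covariance $\Sigma$, returns with probability at least $1-\pi$ a point within
\[
C\sqrt{(\mathrm{tr}\,\Sigma+\|\Sigma\|_{\rm op}\log(1/\pi))/N}
\]
of its mean.
\end{lemma}

\section{Algorithm outline}\label{sec:alg}
Both methods proceed in \emph{stages}. In each stage the agents draw one batch of samples around a common center $x$ and use it to model $f^\eta$ on all of $x+s\mathbb B$, where $s\le r$. This is possible because moving the center changes the smoothing ball only near its boundary.

A \emph{shell sample} for the radius $s$ is $y=(\eta+t)v$, where $t$ is independent of $v$ and has density $q(t)\propto\exp(-\sqrt n|t|/s)$ on $[-s,s]$. For $\|d\|\le s$, its weight is
\[
W_d(y)\triangleq\big(\mathbb I_{\|y-d\|\le\eta}-\mathbb I_{\|y\|\le\eta}\big)\frac{n(\eta+t)^{n-1}}{\eta^nq(t)} .
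\]
Let $\hat f_i(x,\xi)$ be the inexact value returned by Algorithm~\ref{alg:low}. For a small radius $\tau$, define
\[
g(x)\triangleq\tfrac n{2\tau}\big(\hat f_i(x+\tau v',\xi)-\hat f_i(x-\tau v',\xi)\big)v' .
\]
Each use of $g$ draws a fresh direction $v'$, a uniformly random agent $i$, and a copy $\xi$ of $\xi_i$. A \emph{gradient sample} and a \emph{value sample} at $x$ are, respectively, the following functions of $d$:
\begin{align}
X(d)&\triangleq g(x+\eta u)+W_d(y)\,g(x+y),\label{eq:X}\\
Y(d)&\triangleq W_d(y)\big(\hat f_i(x+y,\xi)-\hat f_i(x+\eta v',\xi)\big).\label{eq:Y}
\end{align}
Here $u$, $y$, $v'$, and $(i,\xi)$ are independent, and every call to Algorithm~\ref{alg:low} uses fresh randomness. Changing $d$ requires no further oracle call.

The agents share $x_0$ and a random seed, which generates the points and the indices $i$. Both can be distributed once in advance. Each selected agent computes its scalar differences of values of $\hat f_i$, and these scalars are flooded through the graph. A stage therefore takes $D$ iterations, after which all agents hold the same model and make the same update. In particular, the consensus error is zero.

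\begin{algorithm}[t]
\caption{Distributed trust region, gradient model}\label{alg:grad}
\begin{algorithmic}[1]
\State {\bf input} $x:=x_0$ and $\tau,\delta,\nu,\pi,N,K,I$
\For{$k=1,\dots,K$}
\State Draw and flood $N$ samples \eqref{eq:X} at $x$, with $s=r$
\State Let $\hat g(d)$ be the estimate of $\E X(d)$ from Lemma~\ref{lem:mean}
\State $d:=0$
\While{$\|d\|\le r$}
\State If $\|\hat g(d)\|\le\theta/2$, or this loop has made more than $I$ steps, {\bf return} $x+d$
\State $d:=d+[-\tau\hat g(d)/\|\hat g(d)\|]_\delta$
\EndWhile
\State $x:=x+d$
\EndFor
\State {\bf return} $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Distributed trust region, value model}\label{alg:val}
\begin{algorithmic}[1]
\State {\bf input} $x:=x_0$, $j:=0$, and $J,\omega,\delta,\nu,\pi,S,K$
\State $N:=S\lceil8\log(1/\pi)\rceil$
\For{$k=1,\dots,K$}
\State $s_j:=2^{-j}r$ and $\theta_j:=\theta/8+2j\omega$
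\State Draw and flood $N$ samples \eqref{eq:Y} at $x$, with $s=s_j$
\State Split them into blocks of size $S$, and let $\hat Y(d)$ be the median of the block means
\State Find a minimizer $d$ of $\hat Y$ over $\mathcal L(s_j)$
\State If $\hat Y(d)\le-\theta_js_j$, set $x:=x+d$; otherwise set $j:=j+1$
\State If $j>J$, {\bf return} $x$
\EndFor
\State {\bf return} $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Multilevel evaluation $\hat f_i(x,\xi)$}\label{alg:low}
\begin{algorithmic}[1]
\State {\bf input} $i,x,\xi$, an accuracy $\nu$, and $N\ge2$
\State $\bar l:=\lceil\log_2N\rceil$ and $t_j:=2^j(1+\lfloor\bar l\sigma_*^2/\nu^2\rfloor)$ for $j\ge0$
\State Draw $l\in\{1,\dots,\bar l\}$ with probability $p_l\propto2^{-l}$
\State $z_0:=z_0(x)$
\For{$t=0,\dots,t_l-1$}
\State $z_{t+1}:=\Pi_{\mathcal Z(x)}\big[z_t-\frac{2}{\mu_F(t+\Gamma)}\tilde F(x,z_t,\zeta_t)\big]$
\EndFor
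\State With $H_j:=\tilde h_i(x,z_{t_j},\xi)$, {\bf return} $H_0+\frac{H_l-H_{l-1}}{p_l}$
\end{algorithmic}
\end{algorithm}

An \emph{upper-level sample} is a draw of $\xi$, and it is used in six evaluations of $\tilde h_i$. A \emph{lower-level sample} is a draw of $\zeta$. The analysis rests on the following conditions.

\begin{assumption}\label{as:net}
The graph is connected, with diameter $D$, and $f^\eta(x_0)-\inf f^\eta\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:up}
The function $\tilde h_i(x,\bullet,\xi)$ is $\tilde L_0(\xi)$-Lipschitz. For some $\alpha\in(0,1]$ and all $\|x-x'\|\le2\eta$,
\[
|\tilde f_i(x,\xi)-\tilde f_i(x',\xi)|\le L_0(\xi)\|x-x'\|^\alpha .
\]
For all $i$, $\E[L_0(\xi_i)^2]\le L_0^2$ and $\E[\tilde L_0(\xi_i)^2]\le\tilde L_0^2$.
\end{assumption}

\begin{assumption}\label{as:low}
For every $x$, the set $\mathcal Z(x)$ is nonempty, closed, and convex, and $F(x,\bullet)$ is $\mu_F$-strongly monotone and $L_F$-Lipschitz. Moreover, $\E\|\tilde F(x,z,\zeta)-F(x,z)\|^2\le\sigma^2$ on $\mathcal Z(x)$, and a point $z_0(x)\in\mathcal Z(x)$ with $\|z_0(x)-z(x)\|\le R_0$ is available.
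\end{assumption}

We set
\begin{gather*}
\Gamma\triangleq2L_F^2/\mu_F^2,\qquad A_F\triangleq\max\{\Gamma R_0^2,4\sigma^2/\mu_F^2\},\\
\sigma_*^2\triangleq\tilde L_0^2A_F,\qquad M\triangleq L_0r^\alpha,\qquad\Lambda\triangleq M/(r\theta).
\end{gather*}
For $\alpha=1$ we have $\Lambda=L_0/\sqrt\epsilon$. Enlarging $L_0$ if necessary, we assume $\Lambda\ge1$. When simplifying sample counts we also assume $\Delta\ge r\theta$.

\begin{remark}
The setting of~\cite{ESY} is the case $\alpha=1$. The bounds $\sigma$ and $R_0$ make explicit what underlies the uniform $\mathcal O(1/t)$ lower-level rate used there. If the graph supports a mixing matrix with parameter $\rho$, the $k$th power of that matrix is entrywise positive once $\rho^k<1/m$. Hence $D\le1+(\log m)/(1-\rho)$.
\end{remark}

\begin{remark}\label{rem:holder}
The exponent $\alpha=1/2$ is natural for moving sets~\cite{Yen}. Suppose that $F$ is $L_x$-Lipschitz in $x$, that $\mathcal Z$ is $L_Z$-Lipschitz in the Hausdorff distance, and that $\|F(x,z(x))\|\le B_F$. Test the VIs for $z=z(x)$ and $z'=z(x')$ at the projection of the other solution, and add. This gives
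\[
\mu_F\|z-z'\|^2\le(L_x\|z-z'\|+2B_FL_Z)\|x-x'\|.
\]
Thus jointly Lipschitz functions $\tilde h_i$ satisfy Assumption~\ref{as:up} with $\alpha=1/2$. They need not satisfy it with $\alpha=1$. For example, take $F(x,z)=z-(0,1)$ and the $1$-Lipschitz map
\[
\mathcal Z(x)=\{z:z_1\ge0,\ z_2\le\min(\|x\|,\sqrt{\|x\|}\,z_1)\}.
\]
The first coordinate of $z(x)$ is then $\sqrt{\|x\|}/(1+\|x\|)$.
\end{remark}

\section{Convergence theory}\label{sec:conv}
Assumptions~\ref{as:net}--\ref{as:low} are in force in this section. We first control the error from the lower level.

\begin{lemma}\label{lem:ml}
For fixed $i$ and $x$, the error $\mathcal E\triangleq\hat f_i(x,\xi)-\tilde f_i(x,\xi)$ satisfies
\[
|\E\,\mathcal E|\le\nu/\sqrt N,\qquad \E\,\mathcal E^2\le14\nu^2 .
\]
Algorithm~\ref{alg:low} uses at most $2\bar l(1+\bar l\sigma_*^2/\nu^2)$ lower-level samples in expectation.
\end{lemma}
\begin{proof}
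Let $a_t=\E\|z_t-z(x)\|^2$, and let $\gamma_t\le\mu_F/L_F^2$ be the stepsize. The point $z(x)$ is fixed by the noiseless update, and the projection is nonexpansive. Therefore
\begin{align*}
a_{t+1}&\le(1-2\mu_F\gamma_t+L_F^2\gamma_t^2)a_t+\gamma_t^2\sigma^2\\
&\le\big(1-\tfrac2{t+\Gamma}\big)a_t+\tfrac{A_F}{(t+\Gamma)^2}.
\end{align*}
Induction gives $a_t\le A_F/(t+\Gamma)$. As $\xi$ is independent of the $z_t$,
\[
\E(H_j-\tilde f_i(x,\xi))^2\le\sigma_*^2/t_j\le2^{-j}\nu^2/\bar l .
\]
Averaging over $l$ telescopes, so $\E\hat f_i=\E H_{\bar l}$. This proves the bias bound. Since $2^{-l}\le p_l\le2^{1-l}$,
\[
\E\,\mathcal E^2\le\frac{2\nu^2}{\bar l}+2\sum_{l=1}^{\bar l}2^l\,\frac{6\cdot2^{-l}\nu^2}{\bar l}\le14\nu^2 .
\]
The expected cost is $\sum_lp_lt_l\le2\bar l\,t_0$.
\end{proof}

The next lemma shows that one shell sample serves the whole trust region. Its weight has size $s/r$, so the accuracy per unit of distance does not deteriorate as the region shrinks.

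\begin{lemma}\label{lem:shell}
Let $\|d\|\le s\le r$, and let $y=(\eta+t)v$ be a shell sample for the radius $s$.

\noindent(i) For continuous $\psi$, $\E[W_d(y)\psi(x+y)]=\psi^\eta(x+d)-\psi^\eta(x)$. In particular, $\E W_d=0$.

\noindent(ii) The random variable $\E[W_d^2\mid v]$ has $L^2$-norm at most $Cs^2/r^2$. In particular, $\E W_d^2\le Cs^2/r^2$.
\end{lemma}
\begin{proof}
(i) In the coordinates $(t,v)$, Lebesgue measure divided by the volume of $\eta\mathbb B$ is $n(\eta+t)^{n-1}\eta^{-n}dt$ times the uniform law of $v$. The two indicators agree when $|t|>s$, and the claim follows.

(ii) The ray in direction $v$ leaves $d+\eta\mathbb B$ at distance $d^Tv+(\eta^2-\|d\|^2+(d^Tv)^2)^{1/2}$ from the origin. Hence $W_d=0$ unless $|t|\le\bar t\triangleq|d^Tv|+s^2/\eta$. Put $b=s/\sqrt n$. Then $q(t)\ge\exp(-|t|/b)/(2b)$ on $[-s,s]$, and $n/\eta=s/(2rb)\le1/(2b)$. Consequently
\begin{align*}
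\E[W_d^2\mid v]&\le\int_{-\bar t}^{\bar t}\frac{n^2}{\eta^2}\,2b\exp\Big(\frac{2n|t|}{\eta}+\frac{|t|}b\Big)dt\\
&\le\frac{s^2}{r^2}\,\frac{\bar t}b\exp(2\bar t/b).
\end{align*}
Finally, $\bar t/b\le\sqrt n\,|d^Tv|/s+1/2$. By \eqref{eq:cap}, the factor $(\bar t/b)\exp(2\bar t/b)$ has second moment at most $C$.
\end{proof}

From now on, let
\[
\tau\triangleq r(16\Lambda)^{-1/\alpha},\qquad L_\tau\triangleq L_0(\tau/\sqrt n)^{\alpha-1}.
\]
Then $L_\tau\ge\theta$, and Lemma~\ref{lem:smooth}(iii) gives
\begin{equation}\label{eq:mod}
\|x-x'\|\le\tau\ \Rightarrow\ \|\nabla f^\eta(x)-\nabla f^\eta(x')\|\le\theta/16 .
\end{equation}

\begin{lemma}\label{lem:model}
Fix $x$ and $\|d\|\le s\le r$. Each of the following holds with probability at least $1-\pi$.

\noindent(i) If $\nu=L_0(\tau/\sqrt n)^\alpha$ and $N\ge C(L_\tau/\theta)^2(n+\log\frac1\pi)$, then
\[
\|\hat g(d)-\nabla f^\eta(x+d)\|\le\theta/8 .
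\]

\noindent(ii) If $\nu=M$ and $S\ge CM^2/(r\omega)^2$, then
\[
|\hat Y(d)-f^\eta(x+d)+f^\eta(x)|\le\omega s .
\]
\end{lemma}
\begin{proof}
(i) Note that $L_\tau=\sqrt n\,\nu/\tau$. For a fixed point $x'$, Lemmas~\ref{lem:smooth}(i) and~\ref{lem:ml} and inequality \eqref{eq:bessel} give
\[
\|\E g(x')-\nabla f^\tau(x')\|\le L_\tau/\sqrt N .
\]
Next fix $e\in\mathbb S$, and split the difference in $g(x')$ into its exact part and two errors. For the exact part, condition on $(i,\xi)$ and use Cauchy--Schwarz with Lemma~\ref{lem:smooth}(ii). For the errors, condition on $v'$ and use Lemma~\ref{lem:ml}. The result is
\[
\E(e^Tg(x'))^2\le C(n/\tau)^2\nu^2/n=CL_\tau^2 .
\]
Conditioning on $(u,y)$ and using Lemma~\ref{lem:shell}(ii), we get $\E(e^TX(d))^2\le CL_\tau^2$. So the covariance of $X(d)$ has norm at most $CL_\tau^2$ and trace at most $CnL_\tau^2$.

Now apply Lemma~\ref{lem:shell}(i) to the coordinates of $\nabla f^\tau$. It shows that $\E X(d)$ lies within $(1+\E|W_d|)L_\tau/\sqrt N$ of
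\[
(\nabla f^\tau)^\eta(x+d)=\E[\nabla f^\eta(x+d+\tau u)],
\]
where the equality holds because convolutions commute. By \eqref{eq:mod}, this vector is within $\theta/16$ of $\nabla f^\eta(x+d)$. By the choice of $N$, the remaining bias and the error in Lemma~\ref{lem:mean} add up to at most $\theta/16$.

(ii) The subtracted value in \eqref{eq:Y} is independent of $y$, and $\E W_d=0$. By Lemmas~\ref{lem:ml} and~\ref{lem:shell}, $\E Y(d)$ therefore differs from $f^\eta(x+d)-f^\eta(x)$ by at most $CMs/(r\sqrt N)$. Since $|t|\le r$, the exact part of the difference in \eqref{eq:Y} has absolute value at most
\[
L_0(\xi)r^\alpha+|\tilde f_i(x+\eta v,\xi)-\tilde f_i(x+\eta v',\xi)| .
\]
This bound does not involve $t$. Given $(i,\xi)$, its $L^4$-norm is at most $CL_0(\xi)r^\alpha$. Integrate $W_d^2$ over $t$, and then apply Cauchy--Schwarz and Lemma~\ref{lem:shell}(ii). For the two errors, condition on $(y,v')$ and use Lemma~\ref{lem:ml}. Together these give $\E Y(d)^2\le CM^2s^2/r^2$.

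A block mean thus has mean-square error at most $CM^2s^2/(r^2S)\le\omega^2s^2/4$. It is within $\omega s$ of the target with probability at least $3/4$. By Hoeffding's inequality, the probability that at least half of the $\lceil8\log(1/\pi)\rceil$ blocks fail is at most $\pi$.
\end{proof}

For both methods we choose
\begin{equation}\label{eq:pi}
\pi\triangleq\big(2C_0^2\Lambda^2K(1+2r/\delta)^n\big)^{-1}.
\end{equation}
Call a run \emph{accurate} if the relevant bound of Lemma~\ref{lem:model} holds in every stage for all $d\in\mathcal L(s)$. Each stage uses fresh samples, and $|\mathcal L(s)|\le(1+2r/\delta)^n$. A union bound shows that a run is inaccurate with probability at most $1/(2C_0^2\Lambda^2)$. Since $\|\nabla f^\eta\|\le C_0\Lambda\theta$ everywhere, such runs contribute at most $\epsilon/2$ to \eqref{eq:goal}. It is therefore enough to prove that every accurate run returns a point with
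\begin{equation}\label{eq:enough}
\|\nabla f^\eta(x)\|\le5\theta/8 .
\end{equation}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:net}--\ref{as:low} hold. Run Algorithm~\ref{alg:grad} with $\delta=\tau/(8\sqrt n)$, $I=4C_0\Lambda r/\tau$,
\[
K=1+\Big\lfloor\frac{8\sqrt n\,\Delta}{\eta\sqrt\epsilon}\Big\rfloor,
\]
$\pi$ from \eqref{eq:pi}, and $\nu$ and the least $N$ allowed by Lemma~\ref{lem:model}(i).

\noindent(i) After at most $DK$ iterations, all agents hold the same point $x$, and $\E\|\nabla f^\eta(x)\|^2\le\epsilon$.

\noindent(ii) The network uses $\tO(Kn^{2-\alpha}\Lambda^{2/\alpha})$ upper-level samples. Each requires $\tO(1+n^{1+\alpha}\sigma_*^2/(\eta^2\epsilon))$ lower-level samples in expectation. For $\alpha=1$, the upper-level count is
\[
\tO\big(n^{3/2}L_0^2\Delta\,\eta^{-1}\epsilon^{-3/2}\big).
\]

\noindent(iii) For fixed $\alpha$, the remaining arithmetic work is polynomial in $n$, $\Lambda$, and $K$.
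\end{theorem}
\begin{proof}
(i) Consider an inner step $d'=[-\tau\hat g/\|\hat g\|]_\delta$ of an accurate run, where $\hat g=\hat g(d)$ and $\|\hat g\|>\theta/2$. Rounding changes the step by at most $\tau/8$ and does not lengthen it. Thus $\|d'\|\le\tau$ and $\hat g^Td'\le-\frac7{16}\tau\theta$. By accuracy and \eqref{eq:mod},
\[
f^\eta(x+d+d')-f^\eta(x+d)\le\big(-\tfrac7{16}+\tfrac18+\tfrac1{16}\big)\tau\theta=-\tfrac{\tau\theta}4 .
\]
On $x+r\mathbb B$, the function $f^\eta$ is at least $f^\eta(x)-C_0\Lambda\theta r$. Hence the cap $I$ is never triggered.

Leaving the ball takes at least $r/\tau$ steps, so a stage that does not return decreases $f^\eta$ by at least $r\theta/4$. Because $Kr\theta/4>\Delta$, some stage returns a point with $\|\hat g\|\le\theta/2$. That point satisfies \eqref{eq:enough}.

(ii) A stage uses $2N$ upper-level samples. We have $\log(1/\pi)=\tO(n)$,
\[
\frac{L_\tau}\theta=\frac{n^{(1-\alpha)/2}(16\Lambda)^{1/\alpha}}{16},\qquad\nu=\frac{r\theta}{16n^{\alpha/2}} .
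\]
Substitute these into Lemmas~\ref{lem:model}(i) and~\ref{lem:ml}.

(iii) A stage calls the estimator of Lemma~\ref{lem:mean} at most $I+2$ times.
\end{proof}

The short differences in $g$ amplify lower-level noise, and for $\alpha<1$ they also amplify the roughness of $f$. The value model avoids both effects, at the price of a search that is exponential in $n$.

\begin{theorem}\label{thm:value}
Let Assumptions~\ref{as:net}--\ref{as:low} hold. Run Algorithm~\ref{alg:val} with $J=\lceil\alpha^{-1}\log_2(16\Lambda)\rceil$, $\omega=\theta/(16(J+1))$, $\delta=2^{-J}r/(8\sqrt n)$,
\[
K=2J+1+\Big\lfloor\frac{32\sqrt n\,\Delta}{\eta\sqrt\epsilon}\Big\rfloor,
\]
$\pi$ from \eqref{eq:pi}, and $\nu$ and the least $S$ allowed by Lemma~\ref{lem:model}(ii). After at most $DK$ iterations, all agents hold the same point, and it satisfies \eqref{eq:goal}. The number of upper-level samples is
\[
\tO\big(n^{5/2-\alpha}L_0^2\Delta\,\eta^{2\alpha-3}\epsilon^{-3/2}\big),
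\]
and the expected number of lower-level samples is
\[
\tO\big(n^{5/2}(M^2+\sigma_*^2)\Delta\,\eta^{-3}\epsilon^{-3/2}\big).
\]
\end{theorem}
\begin{proof}
Consider an accurate run. A step accepted at level $j$ decreases $f^\eta$ by at least $(\theta_j-\omega)s_j$. When level $j$ is left at the center $x$, we have
\begin{equation}\label{eq:stall}
f^\eta(x+d)>f^\eta(x)-(\theta_j+\omega)s_j\quad\forall d\in\mathcal L(s_j).
\end{equation}
At level $0$ each accepted step gains at least $\theta r/16$, so there are at most $16\Delta/(\theta r)$ of them.

Every later level accepts at most one step. Indeed, the first two steps at level $j+1$ would sum to an element of $\mathcal L(s_j)$. They would gain at least $2(\theta_{j+1}-\omega)s_{j+1}=(\theta_j+\omega)s_j$, contradicting \eqref{eq:stall}. Hence level $J$ is left within $K$ stages.

Let $x$ be the output, and suppose $\nabla f^\eta(x)\ne0$. Apply \eqref{eq:stall} with $j=J$ and $d=[-s_J\nabla f^\eta(x)/\|\nabla f^\eta(x)\|]_\delta$. Since $s_J\le\tau$ and $\theta_J+\omega\le\theta/4$, inequality \eqref{eq:mod} yields
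\[
\tfrac78\|\nabla f^\eta(x)\|-\tfrac\theta{16}<\tfrac\theta4 .
\]
This implies \eqref{eq:enough}.

Finally, $N=\tO(n\Lambda^2)$, so $KN=\tO(nM^2\Delta/(r\theta)^3)$. By Lemma~\ref{lem:ml}, each upper-level sample requires $\tO(1+\sigma_*^2/M^2)$ lower-level samples in expectation.
\end{proof}

\begin{remark}\label{rem:cost}
The sample counts are totals over the network, and each agent draws a fraction $1/m$ of them in expectation. For $\alpha=1$, a link carries $\tO(nL_0^2/\epsilon)$ scalars per stage and $\tO(n^{3/2}L_0^2\Delta\,\eta^{-1}\epsilon^{-3/2})$ scalars overall. In terms of $\epsilon$, this volume is below the $\epsilon^{-2}$ of~\cite{ESY,ESY2} and above the $\epsilon^{-1}$ of~\cite{LXDL}.
\end{remark}

\section{Lower bound}\label{sec:lower}
We now allow any randomized method, with shared randomness and messages of any length. Within an iteration, an agent may choose its oracle calls adaptively. The only restriction is that agent $i$ evaluates $\tilde h_i$ at most $Q$ times in total, whatever answers it receives. The output may depend on the final information of all agents. Auxiliary symbols in this section are independent of those used above.

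We begin with the chain. Let $H\ge1$ be an integer, and put
\[
T=2^{H+1}-1,\qquad B=2H+4,\qquad\vartheta=B^{-3/2}.
\]
Call $[B-2,B]$ the \emph{window}. Each coordinate $i$ of $w\in\R^T$ has a \emph{link} $p_i$ of one of two types:
\begin{align*}
\text{open:}&\quad p_i(t)=t_+/B,\\
\text{closed:}&\quad p_i(t)=\big(\min\{t_+,B-2\}+(t-B)_+\big)/B .
\end{align*}
A closed link is constant on the window. Let $V_{-1}=0$ and
\[
V_k=\frac{2V_{k-1}+1}{1-1/B}+2 .
\]
Then $V_k>3$ for $k\ge0$. Also $V_k\le\frac{2V_{k-1}}{1-1/B}+4$ and $(1-1/B)^{H+1}\ge\frac12$, so $V_H\le8(T+1)\le16T$.

A block of level $0$ is one coordinate $t$. A block of level $k$ is a concatenation $(a,b,t)$ of two blocks of level $k-1$ and one coordinate. Thus $w$ is a block of level $H$. With $i$ the position of $t$ in $w$, define $\phi_0(t)=\max\{t-B,p_i(t)\}$ and
\begin{align*}
\phi_k(a,b,t)=\max\big\{&t-B,\ \min\{\phi_{k-1}(a),\\
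&V_{k-1}+\phi_{k-1}(b),\ 2V_{k-1}+p_i(t)\}\big\}.
\end{align*}
For $e\in\{0,1\}$, let $\Phi^e$ be $\phi_H$ with link $i$ open exactly when $i\equiv e\pmod2$. Set $G=G^0+G^1$, where
\[
G^e(w)=\sum_{l=1}^{H+1}\|(2l\mathbf 1-w)_+\|-\min\{\Phi^e(w),V_H\}.
\]

\begin{lemma}\label{lem:chain}
(i) Each $G^e$ is $(B/2)$-Lipschitz and nonincreasing in every coordinate. Moreover, $G^e\ge-16T$ and $G^e((B-1)\mathbf 1)\le0$.

\noindent(ii) Let $0\le j<T$ and $e\equiv j\pmod 2$. Suppose that $w$ and $w'$ agree in their first $j$ coordinates, and that all their other coordinates lie in the window. Then $G^e(w)=G^e(w')$.

\noindent(iii) If $w^\circ_T\le B$, there is a unit vector $d\ge0$ such that $d^T\nabla G(w)\le-\vartheta$ for almost every $w$ in the box $\|w-w^\circ\|_\infty\le1/4$.
\end{lemma}
\begin{proof}
(i) Each $\phi_k$ is nonnegative, nondecreasing, and $1$-Lipschitz, because maxima and minima preserve these properties. Each of the $H+1$ norms is nonincreasing and $1$-Lipschitz, and it ignores coordinates that are at least $B-2$. The claims follow.

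For the other parts we need the following bounds, valid for any links and any block with last coordinate $t$:
\begin{equation}\label{eq:top}
t-B\le\phi_k\le\max\{t-B,V_k-2\}.
\end{equation}
Indeed, suppose $\phi_k>t-B$. Then $t_+\le\phi_k+B$ and $\phi_k\le2V_{k-1}+t_+/B$. These two inequalities give $\phi_k\le V_k-2$.

(ii) The norms take the same values at $w$ and $w'$. Link $j+1$ is closed. We show by induction on $k$ that $\phi_k$ takes the same value at $w$ and $w'$ on any block containing position $j+1$.

The last coordinate $t$ of such a block is in the window, so the term $t-B\le0$ can be dropped. If $t$ has position $j+1$, the rest of the block is unchanged and $p_{j+1}(t)$ is constant. This also covers $k=0$.

Otherwise the last coordinate of $b$ is in the window. Then \eqref{eq:top} gives $\phi_{k-1}(b)<V_{k-1}$, so
\[
\phi_k=\min\{\phi_{k-1}(a),V_{k-1}+\phi_{k-1}(b)\}.
\]
If position $j+1$ is in $b$, then $a$ is unchanged and induction applies to $b$. If it is in $a$, then $\phi_{k-1}(a)<V_{k-1}$ by \eqref{eq:top}. In that case $\phi_k=\phi_{k-1}(a)$, and induction applies to $a$.

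(iii) All terms of $G$ are nonincreasing. It therefore suffices to obtain the slope from some of them.

\emph{Case 1: some $w_i^\circ\le1$.} Let $n_l$ be the number of coordinates with $w_i^\circ\le2l+1$. Since $n_0\ge1$ and $n_{H+1}<2^{H+1}$, some $l\in\{1,\dots,H+1\}$ has $n_l\le2n_{l-1}$. Put $z=(2l\mathbf 1-w)_+$ and $z^\circ=(2l\mathbf 1-w^\circ)_+$. Then $\|z^\circ\|\ge\sqrt{n_{l-1}}$, and on the box
\[
\|z-z^\circ\|\le\sqrt{n_l}/4\le\|z^\circ\|/2 .
\]
Along $d=z^\circ/\|z^\circ\|$, the $l$th norm has derivative $-z^Td/\|z\|\le-1/3\le-\vartheta$.

\emph{Case 2: all $w_i^\circ>1$.} The box lies in the positive orthant, and $\Phi^e<V_H$ on it by \eqref{eq:top}.

We first show that few coordinates matter on the box. Consider a block $(a,b,t)$ of level $k$, and let $a_*$ be the last coordinate of $a$. If $a_*^\circ-B\ge V_{k-1}-1$, then \eqref{eq:top} gives $\phi_{k-1}(a)=a_*-B$ throughout the box. Otherwise $\phi_{k-1}(a)<V_{k-1}$ throughout the box, and $b$ is irrelevant. In either case, only one subblock and at most two further coordinates matter. This choice does not depend on the links. Hence, on the box, $\Phi^0$ and $\Phi^1$ depend only on a common set $\mathcal S$ of at most $2H+1$ coordinates.

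We next show that $\Phi^0$ and $\Phi^1$ cannot both be flat. Unfolding the recursion writes $\Phi^e$ through maxima and minima of functions $w_i+\text{const}$ and $o_i+p_i(w_i)$, with offsets $o_i$ that do not depend on $e$. Within a block of level $k$, the offsets increase from $0$ to $2V_{k-1}$ in steps of at least $2$. This follows by induction from $V_k\ge2V_{k-1}+2$.

At almost every point of the box, $\nabla\Phi^e$ is a coordinate vector times $1$, $1/B$, or $0$. The last case requires $\Phi^e(w)=o_i+(B-2)/B$ for a link $i$ that is closed in $\Phi^e$. No link is closed in both functions. So if both gradients vanished, we would have $|\Phi^0(w)-\Phi^1(w)|\ge2$. However, open and closed links differ by at most $2/B$, which gives $|\Phi^0-\Phi^1|\le2/B$.

Thus the partial derivatives of $\Phi^0+\Phi^1$ over $\mathcal S$ sum to at least $1/B$ almost everywhere on the box. Take $d=\mathbf 1_{\mathcal S}/\sqrt{|\mathcal S|}$ and use $|\mathcal S|\le B$.
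\end{proof}

We now hide the chain in $\R^n$. Let $U=(u_1,\dots,u_T)$ have orthonormal columns, and let $P_j$ project onto the orthogonal complement of $u_1,\dots,u_j$. Let $\kappa>0$ satisfy
\begin{equation}\label{eq:kappa}
\kappa\sqrt T\le\vartheta/(64B).
\end{equation}
Put $\lambda=5\kappa\eta$ and $A=64\theta/\vartheta$, and define
\begin{align*}
\mathcal N(y)&=\min_{0\le j\le T}(1+j/T)\|P_jy\|,\\
\varrho(y)&=(\kappa\mathcal N(y)-\lambda)_+,\\
w_i(y)&=B-1+\mathrm{sign}(u_i^Ty)\,(|u_i^Ty|-\varrho(y))_+/\lambda,\\
\psi^e(y)&=A\big(\lambda G^e(w(y))+\vartheta\mathcal N(y)/8\big).
\end{align*}
The hard objective is $f=\psi^0+\psi^1$. The threshold $\varrho$ prevents distant queries from revealing the columns of $U$.

The function $\mathcal N$ is $2$-Lipschitz, and $\lambda w$ has Lipschitz constant at most $1+2\kappa\sqrt T\le2$. Hence $\psi^e$ is $2AB$-Lipschitz. Together with Lemma~\ref{lem:chain}(i), this gives
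\begin{equation}\label{eq:gap}
f^\eta(0)-\inf f^\eta\le32A\lambda T+4AB\eta .
\end{equation}
Call $y$ \emph{$j$-blind} if $|u_i^Ty|\le\kappa\|P_jy\|$ for all $i>j$.

\begin{lemma}\label{lem:embed}
(i) For $0\le j<T$, there is a function $\bar\psi_j$, determined by $u_1,\dots,u_j$, that equals $\psi^{j\bmod2}$ at all $j$-blind points.

\noindent(ii) If $x$ is $(T-1)$-blind, then $\|\nabla f^\eta(x)\|\ge2\theta$.
\end{lemma}
\begin{proof}
(i) Let $y$ be $j$-blind. For $1\le k\le T-j$ we have $\|P_{j+k}y\|\ge(1-k\kappa^2)\|P_jy\|$. Since $\kappa^2\le1/(2T)$,
\[
\big(1+\tfrac{j+k}T\big)(1-k\kappa^2)\ge1+\tfrac jT .
\]
So the minimum defining $\mathcal N(y)$ is attained at an index at most $j$, and $\mathcal N(y)\ge\|P_jy\|$. For $i>j$ it follows that $|u_i^Ty|\le\varrho(y)+\lambda$, which places $w_i(y)$ in the window.

Define $\bar\psi_j$ from $\psi^{j\bmod2}$ by restricting the minimum in $\mathcal N$ to indices at most $j$ and replacing $w_i$ by $B-1$ for $i>j$. Lemma~\ref{lem:chain}(ii) proves the claim.

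(ii) Since $f$ is Lipschitz, $\nabla f^\eta(x)=\E\nabla f(y)$ with $y=x+\eta u$.

Suppose first that $\|P_Tx\|\le\eta$. Then $\mathcal N(y)\le4\eta$ and $\varrho(y)=0$ throughout the smoothing ball, so $w(y)=w(x)+\eta U^Tu/\lambda$. The proof of (i) shows that $w_T(x)\le B$. Let $d$ be given by Lemma~\ref{lem:chain}(iii) at $w^\circ=w(x)$. We will choose $\kappa$ so that, in addition to \eqref{eq:kappa},
\begin{equation}\label{eq:kappa2}
2T\exp(-n\kappa^2/2)\le1/4,
\end{equation}
and we take this as part of the construction. By \eqref{eq:cap}, $\|w(y)-w(x)\|_\infty\le1/5$ with probability at least $3/4$. Outside that event, $G$ is still nonincreasing along $d$. Therefore
\[
(Ud)^T\nabla f^\eta(x)\le A\big(-\tfrac34\vartheta+\tfrac12\vartheta\big)\le-2\theta .
\]

Suppose next that $\|P_Tx\|>\eta$, and put $d=-P_Tx/\|P_Tx\|$. On the smoothing ball, $d^Ty\le0$. Any index $j$ attaining $\mathcal N(y)$ satisfies $0<\|P_jy\|\le2\|P_Ty\|\le4\|P_Tx\|$. The derivative of $\mathcal N$ along $d$ is thus at most
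\[
\Big(1+\frac jT\Big)\frac{d^Ty}{\|P_jy\|}\le\frac{d^Ty}{4\|P_Tx\|},
\]
and the right side has mean $-1/4$. Since $U^Td=0$, the term $\lambda G(w(y))$ varies along $d$ only through $\varrho$. Its rate of change is at most $2B\kappa\sqrt T\le\vartheta/32$. Hence
\[
d^T\nabla f^\eta(x)\le A\big(-\tfrac\vartheta{16}+\tfrac\vartheta{32}\big)=-2\theta .
\]
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Fix any connected graph with $m\ge2$ agents and diameter $D$. Let $\ell=\log(8nQ)$, and suppose that
\[
C\ell^{5/2}\sqrt\epsilon\le\min\Big\{\frac{L_0}m,\frac\Delta\eta\Big\},\qquad n\ge\frac{\ell^8\Delta^2}{\eta^2\epsilon}.
\]
For every method as above that runs for at most
\[
\frac{c\,D\sqrt n\,\Delta}{\ell^2\,\eta\sqrt\epsilon}
\]
iterations, there is a noiseless instance of \eqref{eq:prob}, satisfying Assumptions~\ref{as:net}--\ref{as:low} with $\alpha=1$ and $x_0=0$, on which the output has $\E\|\nabla f^\eta(x)\|^2\ge2\epsilon$.
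\end{theorem}
\begin{proof}
\emph{Parameters.} Let $T^*=c_1\sqrt n\,\Delta/(\eta\theta\ell^2)$ for a small absolute constant $c_1$. The hypotheses give $T^*\le c_1n/\ell^6$, and they give $T^*\ge3$ once $C$ is large. Let $T$ be the largest number of the form $2^{H+1}-1$ that is at most $T^*$. Then $T^*/3\le T\le n/2$ and $B\le3\ell$.

Put $\kappa=2\sqrt{\ell/n}$. Then \eqref{eq:kappa2} holds. Also $\kappa\sqrt T\le2\sqrt{c_1}\,\ell^{-5/2}$, so \eqref{eq:kappa} holds for small $c_1$. The first term in \eqref{eq:gap} is at most an absolute constant times $c_1\Delta$, hence at most $\Delta/2$. The second is $256B^{5/2}\theta\eta$, which is at most $\Delta/2$ for large $C$. Likewise, $2mAB=128mB^{5/2}\theta\le L_0$.

\emph{Instance.} Take $\mathcal Z(x)=\R$, $\tilde F(x,z,\zeta)=z$, and $z_0(x)=0$. Choose agents $i_0,i_1$ at distance $D$. Give agent $i_e$ the objective $\tilde h_{i_e}(x,z,\xi)=m\psi^e(x)$, and give all other agents the zero objective. The assumptions hold for every $U$. Draw $U$ uniformly at random, and fix the randomness of the method.

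\emph{A simulated run.} Group the iterations into phases of length $D$, and consider at most $T-1$ phases. In phase $k$, answer the queries of $i_{k\bmod2}$ by $m\bar\psi_k$, and those of $i_{(k-1)\bmod2}$ by $m\bar\psi_{k-1}$.

All information in this run up to the end of phase $k$ is determined by $u_1,\dots,u_k$. The queries of $i_{(k-1)\bmod2}$ during phase $k$ are determined by $u_1,\dots,u_{k-1}$ alone. This is because answers given to the other agent in that phase need $D$ exchanges to arrive. Hence every query answered by $m\bar\psi_j$, including the decision to make it, is determined by $u_1,\dots,u_j$. The output is determined by $u_1,\dots,u_{T-1}$, and we assign it the index $j=T-1$.

Given $u_1,\dots,u_j$, each later column is uniform on the unit sphere of a subspace of dimension at least $n/2$. By \eqref{eq:cap}, each of these points fails to be $j$-blind with conditional probability at most $2T\exp(-\ell)$. There are at most $2Q+1$ points. With probability at least $1-3Qn\exp(-\ell)>1/2$, all of them are blind.

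\emph{Conclusion.} On that event, Lemma~\ref{lem:embed}(i) and induction over the queries show that the simulated and actual runs coincide. Lemma~\ref{lem:embed}(ii) then gives $\|\nabla f^\eta(x)\|^2\ge4\epsilon$. Averaging over the randomness of the method, we find a fixed $U$ with $\E\|\nabla f^\eta(x)\|^2\ge2\epsilon$. Since $T-1\ge2T^*/9$, the theorem holds with $c=2c_1/9$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:grad} belongs to this class of methods, with polynomial $Q$. In the stated regime, Theorems~\ref{thm:main} and~\ref{thm:lower} therefore determine the iteration complexity of \eqref{eq:goal} jointly in $D$, $n$, $\Delta$, $\eta$, and $\epsilon$, up to a factor $\mathcal O(\ell^2)$. An $L$-Lipschitz function satisfies the H\"older condition of Assumption~\ref{as:up} with constant $L(2\eta)^{1-\alpha}$. So the lower bound holds for every $\alpha$, with $L_0$ replaced by $L_0(2\eta)^{\alpha-1}$ in its hypothesis.
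\end{remark}

\section{CONCLUSIONS}\label{sec:conc}
For stochastic MPECs over networks, reusing each batch of equilibrium computations throughout a trust region lowers the iteration complexity of \eqref{eq:goal} from the $\mathcal O(\epsilon^{-2})$ of~\cite{ESY} to $\mathcal O(\epsilon^{-1/2})$. The new bound does not need a Lipschitz implicit objective, and in high dimension it is optimal up to logarithms on every connected graph. We leave open whether the sample bounds of Theorem~\ref{thm:value} can be attained in polynomial time, and what the optimal iteration count is when the dimension is small or messages are limited to $\mathcal O(n)$ scalars.

\end{document}
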